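# A Second Round Can Reduce the Load of Data Exchange by an Unbounded Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the data exchange problem of Krishnan, Natarajan and Lalitha, nodes store and demand subsets of a collection of independent bits, and each node broadcasts a function of its own storage. We ask how much is lost because a node may not use what it has already heard. Nothing is lost for linear schemes, or for zero-error schemes when the umbrella converse is tight. We show that in general the loss is unbounded. For every sufficiently large $K$, we construct a unicast problem on $K$ nodes with a zero-error two-round scheme whose load is smaller, by a factor of at least $(\log K)^{1/50}$, than that of every one-round scheme. The converse holds at every packet length and for arbitrary non-linear encoders at all nodes, even if each node may err with probability $1/4$. Consequently, removing a central server, which at most doubles the load of linear codes, can raise the load of general one-round codes by an unbounded factor even for long packets.

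## I. Introduction and Main Result

Consider $K$ nodes joined by a noiseless broadcast bus. Krishnan, Natarajan and Lalitha [1] formalize the task of moving data among them as follows.

**Definition 1** ([1]). A *data exchange problem* consists of a finite collection of bits and, for each node $k\in[K]$,

- a set $C_k$ of bits that it stores,
- a possibly empty set $D_k\subset\bigcup_{j\ne k}C_j\setminus C_k$ of bits that it demands.

The problem is *unicast* if every bit is demanded by exactly one node.

This model covers the communication phases of coded caching, data shuffling and coded distributed computing [1]. It also covers cooperative data exchange [2] and embedded index coding [3]. In the schemes of [1], each transmission is computed from the sender's storage alone. On a bus, however, a node hears the earlier transmissions at no cost. This work asks how much it can gain by using them.

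Formally, replace each bit by a packet of $t$ bits, and let all bits be independent and uniform. In each round of an *$r$-round scheme*, every node broadcasts a string of fixed, possibly zero, length. This string is a function of the node's storage and of all strings sent in earlier rounds. At the end, each node estimates its demand from its storage and all the broadcasts. The *load* is the total number of bits sent. We consider three optimal loads.

- $L_r^*(t)$ is the least load of a zero-error $r$-round scheme. The quantity $L^*$ of [1] is $L_1^*(1)$.
- $\tilde L_1^*(t)$ is the least load of a one-round scheme in which each node errs with probability at most $1/4$.
- $L_{\rm c}^*(t)$ is the least zero-error load when a server holding all the data is the transmitter. This is the centralized, or index coding, version of the problem.

Clearly $L_{\rm c}^*(t)\le L_2^*(t)\le L_1^*(t)$ and $\tilde L_1^*(t)\le L_1^*(t)$.

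Known results suggest that these quantities should be close. When every node demands all the data it lacks, interaction does not lower the asymptotic load [4]. For linear codes, Porter and Wootters [3] show that one round achieves at most twice the centralized load.

Our main result, Theorem 1, shows that no constant factor suffices in general. Section II constructs the problem and gives its schemes. Section III proves the one-round converse. Section IV explains why neither linear schemes nor the umbrella converse of [1] can detect the gap.

*Notations:* We write $[a]=\{1,\dots,a\}$, and abbreviate $S\cup\{k\}$ and $S\setminus\{k\}$ to $S\cup k$ and $S\setminus k$. The complement of $S$ is $\bar S$. For a family $(V_a)$, we put $V_S=(V_a)_{a\in S}$. Logarithms are binary, and all random variables take finitely many values.

### A. A Separation for the Data Exchange Problem

The idea of the construction is as follows. We place a block of data at each point of a finite plane and compress every block with a non-linear index code. Each receiver needs the XOR of the codewords along one line. There are $4^e$ lines, but their XORs span a space of dimension at most $3^e$. To exploit this redundancy, different nodes must evaluate the index code on the same inputs.

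We arrange that each node holds these inputs only under a mask of its own. A cheap first round reveals the masks. The converse shows that without this round, no encoding can exploit the redundancy by more than a constant factor.

**Theorem 1.** *For every integer $e\ge1$, there are a unicast data exchange problem with $\log K=O(2^{20e})$ and a positive integer $N$ such that, for every $t\ge1$,*
$$L_2^*(t)\le 2\cdot3^e\,Nt,\qquad \frac{4^e}{720}\,Nt\le\tilde L_1^*(t)\le L_1^*(t)\le 2\cdot4^e\,Nt.$$

The ratio $\tilde L_1^*(t)/L_2^*(t)$ is therefore at least $(4/3)^e/1440\ge 2^{0.41e}/1440$. Given $K$, take the largest $e$ allowed by the size bound and add idle nodes. This gives the following corollary.

**Corollary 1.** *For every sufficiently large $K$, there is a unicast data exchange problem on $K$ nodes such that, for every $t\ge1$,*
$$\tilde L_1^*(t)\ \ge\ (\log K)^{1/50}L_2^*(t)\ \ge\ (\log K)^{1/50}L_{\rm c}^*(t)\ >\ 0.$$

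**Remark 1.** Interaction is known to give unbounded gains for zero-error transmission of correlated data [5] and for function computation [6]. Here the bits are independent, stored uncoded and demanded uncoded. The closest result in this model is due to Haviv [7]. It gives a quadratic gap between centralized codes and *task-based* codes, in which each receiver may listen to only one sender. Theorem 1 places no such restriction on decoding. The separation is also not an effect of short packets or of the zero-error requirement.

**Remark 2.** Several ingredients are borrowed.

- Lexicographic powers were used by Blasiak, Kleinberg and Lubetzky [8] to amplify the gap between linear and non-linear index codes.
- Our base distribution is a standard violator of Ingleton's inequality; see [9]. Claim 2 is an approximate form of the common-information proof of that inequality [10].
- The first step of Appendix B is a version of the pinning, or correlation rounding, argument [11], [12].
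- The low binary rank of finite planes is classical [13].

The masked construction and its converse are, to our knowledge, new.

## II. The Construction

### A. The Inner Index Code

Let $U_3,U_4$ be independent uniform bits, and put $U_1=U_3\wedge U_4$ and $U_2=U_3\vee U_4$. Then
$$I(U_1;U_2|U_3)=I(U_1;U_2|U_4)=I(U_3;U_4)=0,\qquad I(U_1;U_2)=0.1225\ldots\tag{1}$$
Let $\kappa=\sum_jH(U_j)-H(U_{[4]})=1.6225\ldots$

A *letter* is a pair $b=(j,T)$ with $j\in[4]$ and $T\subset[4]\setminus j$. We call $j$ its *index*. There are $32$ letters. Define
$$p(j,T)=I(U_j;U_T)/\kappa,\qquad p_0=p(1,\{2\})>0.075.$$
For a word $u=b_1\cdots b_d$, let $w(u)=p(b_1)\cdots p(b_d)$.

The index coding problem $\mathcal I_m$ has one message $x_u$ and one receiver for each word $u$ of length $m$. Receiver $u$ demands $x_u$. For $u'\ne u$, consider the first position where the two words differ, and let $(j,T)$ be the letter of $u$ there. Receiver $u$ knows $x_{u'}$ exactly when the letter of $u'$ at that position has its index in $T\cup j$.

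**Proposition 1.** *For every $m\ge1$, there are integers $n\ge1$ and $0\le n_u\le n$ such that $\mathcal I_m$, with $n_u$ bits in message $x_u$, has a zero-error code $f$ with $n$ output bits. Moreover, $n_u\ge\max\{4,\,w(u)n/2\}$ whenever $w(u)>0$.*

*Proof:* See Appendix A. ∎

### B. The Data Exchange Problem

Set
$$q=2^e,\qquad B=q^5,\qquad m=600^4B^2,\qquad g=1000\cdot4^mB,$$
and choose a prime $\Lambda$ between $q^4g^232^m$ and twice this number. Fix $n$, $n_u$ and $f$ as in Proposition 1.

*Atoms.* An atom is a triple $a=(u,\gamma,s)$, where $u$ is a word of length $m$ and $\gamma,s\in[g]$. Let $\Omega$ be the set of atoms. Let $\Gamma(a)$ consist of the atoms $a'\ne a$ whose word is either $u$ or the word of a message known to receiver $u$. Associate with $a$ the vector
$$\xi_a=(1,\gamma,s,z_1,\dots,z_m)\in\mathbb F_\Lambda^{m+3},$$
where $z_d=1$ if the $d$-th letter of $u$ has index $1$, and $z_d=0$ otherwise.

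*Points and lines.* A point is an element $i$ of $\mathbb F_q^2$. A line is one of the $q^2$ non-vertical lines $\ell$ of this plane, and has a slope $\sigma\in\mathbb F_q$. A *flag* is a pair $(\ell,i)$ with $i\in\ell$. There are $q^3$ flags.

*Data.* Let $\mathcal C=\mathbb F_\Lambda^{m+3}\times\mathbb F_\Lambda^{m+3}$ and $N=n|\mathcal C|$. For each point $i$, atom $a=(u,\gamma,s)$ and $c\in\mathcal C$, there is a *symbol* $W(i,a,c)$. It consists of $q$ *segments* $W_\sigma(i,a,c)$, $\sigma\in\mathbb F_q$, of $n_u$ bits each.

*Rows.* Fix an injection $\sigma\mapsto\hat\sigma$ from $\mathbb F_q$ to $\mathbb F_\Lambda$, and let $\rho_{\sigma,a}=(\xi_a,\hat\sigma\xi_a)\in\mathcal C$. The *$\sigma$-row* through $(i,a,c)$ is
$$\{W(i,a,c+\lambda\rho_{\sigma,a}):\lambda\in\mathbb F_\Lambda\}.$$
The *punctured* $\sigma$-row at $(i,a,c)$ omits the term $\lambda=0$.

There are three kinds of nodes. Below, $\sigma$ denotes the slope of $\ell$.

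- For each row, a **row node** stores that row and demands nothing.
- For each $\ell$ and $c$, a **line node** $(\ell,c)$ stores the punctured $\sigma$-rows at $(i,a,c)$ for all $i\in\ell$ and $a\in\Omega$. It demands nothing.
- For each flag $(\ell,i)$, atom $a$ and $c\in\mathcal C$, a **client** $(\ell,i,a,c)$ demands $W_\sigma(i,a,c)$. It stores
  - the punctured $\sigma$-rows at $(i',a',c)$ for all $i'\in\ell\setminus i$ and $a'\in\Omega$,
  - the punctured $\sigma$-rows at $(i,a',c)$ for all $a'\in\Gamma(a)$,
  - the segments with subscript other than $\sigma$ in the punctured $\sigma$-row at $(i,a,c)$.

Each segment is demanded by exactly one client. It is not stored by that client, and it is stored by a row node. Hence this is a unicast data exchange problem. We have $K\le3q^3|\Omega||\mathcal C|$ and $\log\Lambda=O(m)$, so $\log K=O(m^2)=O(q^{20})$.

### C. The Achievable Schemes

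We now prove the upper bounds of Theorem 1. It suffices to take $t=1$, since schemes can be run in parallel.

The indicator function of the line $y=\sigma x+\sigma_0$ is
$$1+(y+\sigma x+\sigma_0)^{q-1}=1+\prod_{h=0}^{e-1}\left(y^{2^h}+\sigma^{2^h}x^{2^h}+\sigma_0^{2^h}\right).$$
All these functions lie in the span of the same $3^e$ monomials in $x,y$. The line–point incidence matrix therefore has rank at most $3^e$ over $\mathbb F_q$, and hence over $\mathbb F_2$. Choose *basis lines* whose incidence vectors form a basis of its binary row space.

**Two rounds.** In the first round, each row node sends the XOR of its $\Lambda$ symbols. There are at most $q^3g^232^mN$ data bits, and each lies in $q$ rows. This round costs at most $q^4g^232^mN/\Lambda\le N$ bits. Afterwards, a node that stores a punctured row knows the omitted symbol. The same holds segment by segment.

Define
$$x_u(i,c)=\bigoplus_{\gamma,s,\sigma}W_\sigma(i,(u,\gamma,s),c),\qquad \chi(i,c)=f\big((x_u(i,c))_u\big).$$
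In the second round, for each basis line $\ell$ and each $c$, node $(\ell,c)$ sends $\bigoplus_{i\in\ell}\chi(i,c)$. This costs at most $3^eN$ bits and determines the corresponding XOR for every line.

Consider client $(\ell,i,a,c)$, where $a$ has word $u$. It can compute $\chi(i',c)$ for every $i'\in\ell\setminus i$, so it obtains $\chi(i,c)$. From the symbols with atoms in $\Gamma(a)$, it computes the side information of receiver $u$ and decodes $x_u(i,c)$. It knows every summand of $x_u(i,c)$ except its demand, which it therefore recovers. Thus $L_2^*(1)\le(3^e+1)N$.

**One round.** The row nodes act as before. Every line node now sends its second-round message, computed with each $W(i,a,c)$ replaced by the XOR of the punctured row that it stores there. By the same decoding steps, a client recovers the XOR of the $\sigma$-segments of its own punctured row. Adding the $\sigma$-segment of the row node's message gives its demand. Thus $L_1^*(1)\le(4^e+1)N$.

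## III. The One-Round Converse

A *summary* of a random variable $F$ is the output $Y$ of a channel with input $F$, whose noise is independent of all other variables under consideration. Its *size* is $I(F;Y)$.

The converse rests on two propositions. The first says that when the senders have independent seeds, almost everything a typical line reveals about one of its points is contained in a summary of bounded size. Let $\mathcal K$ consist of all lines and all one-point sets.

**Proposition 2.** *Let $F_i$ $(i\in\mathbb F_q^2)$ and $\theta_k$ $(k\in\mathcal K)$ be mutually independent. For $k\in\mathcal K$, let $X_k$ be an $R_k$-bit function of $(F_k,\theta_k)$, and let $M_k=(X_k,\theta_k)$. Put $M=(M_k)_{k\in\mathcal K}$ and $R=\sum_kR_k$. Then each $F_i$ has a summary $Y_i$ of size at most $q^3R$, such that*
$$\frac1{q^3}\sum_{(\ell,i)}I(F_i;M\mid F_{\ell\setminus i},Y_i)\le\frac{3R}{q^2},$$
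*where the sum is over all flags.*

*Proof:* See Appendix B. ∎

The second proposition says that an observation which serves the inner receivers cannot be summarized so well. It concerns the following *test sets* of atoms, for $\gamma,s\in[g]$ and $d\in[m]$:
$$S_{\gamma,s}=\{(u,\gamma,s):u\text{ arbitrary}\},$$
$$Q_{d,\gamma}=\{(u,\gamma,s'):s'\in[g],\ \text{the $d$-th letter of $u$ has index}\ne1\}.$$

**Proposition 3.** *Let $V=(V_a)_{a\in\Omega}$ have independent components, and let $\nu>0$. Suppose that $Z$ satisfies $I(V;Z)\le B\nu$ and*
$$I(V_a;Z\mid V_{\Gamma(a)})\ge w(u)\nu\quad\text{for every atom }a=(u,\gamma,s).\tag{2}$$
*For each test set $S$, let $Y_S$ be a summary of $V_S$ of size at most $B\nu$, and put $\Delta(S)=I(V_S;Z\mid V_{\bar S},Y_S)$. Then, for uniformly random $d,\gamma,s$,*
$$\mathbb E\big[2\Delta(S_{\gamma,s})+\Delta(Q_{d,\gamma})\big]\ge\nu/20.$$

*Proof:* See Appendix C. ∎

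*Proof of the lower bound in Theorem 1:* Consider a one-round scheme with packet length $t$, load $R$ and transcript $X$, in which each node errs with probability at most $1/4$. Client $(\ell,i,a,c)$ stores a subset of what line node $(\ell,c)$ stores. We may therefore assign its transmission to that line node and assume that the clients are silent.

Write $V_{i,a}=(W(i,a,c))_{c\in\mathcal C}$. Let $V_{i,S}=(V_{i,a})_{a\in S}$, $V_i=V_{i,\Omega}$ and $V_{*,S}=(V_{i,S})_i$.

**Finding independent seeds:** Fix a test set $S$. It is defined by homogeneous linear equations in the coordinates of $\xi_a$. Hence there is a subspace $H$ with $S=\{a:\xi_a\in H\}$. Call the cosets of $H\times H$ in $\mathcal C$ *slices*. A row whose atom is in $S$ stays inside one slice.

For a slice $\beta$, define the following variables.

- $F_i^\beta$ consists of the symbols $W(i,a,c)$ with $a\in S$ and $c\in\beta$.
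- $X_\ell^\beta$ consists of the messages of the line nodes $(\ell,c)$ with $c\in\beta$. The seed $\theta_\ell^\beta$ consists of all symbols stored at these nodes whose atoms lie outside $S$.
- $X_{\{i\}}^\beta$ consists of the messages of the row nodes whose rows lie in $F_i^\beta$. Its seed is constant.

Because the scheme has one round, $X_k^\beta$ is a function of $(F_k^\beta,\theta_k^\beta)$.

We claim that, within one slice, the seeds of distinct lines share no symbol. Suppose that the seeds of $\ell\ne\ell'$ share a symbol with point $i$ and atom $a\notin S$. Both lines contain $i$, so their slopes $\sigma,\sigma'$ differ. For some non-zero $\lambda,\lambda'$, we have
$$\lambda(\xi_a,\hat\sigma\xi_a)-\lambda'(\xi_a,\hat\sigma'\xi_a)\in H\times H.$$
Since $\xi_a\notin H$, this gives $\lambda=\lambda'$ and then $\hat\sigma=\hat\sigma'$, a contradiction. Thus, in each slice, the seeds and the variables $F_i^\beta$ are mutually independent.

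**Applying Proposition 2:** Apply the proposition in each slice, and let $Y_{i,S}=(Y_i^\beta)_\beta$. The loads of the slices sum to at most $R$. Hence $Y_{i,S}$ is a summary of $V_{i,S}$ of size at most $q^3R$. For each flag,
$$\begin{aligned}
\Delta_{\ell,i}(S)&:=I(V_{i,S};X\mid V_{i,\bar S},V_{\ell\setminus i},Y_{i,S})\\
&\le I(V_{i,S};X\mid V_{*,\bar S},V_{\ell\setminus i},Y_{i,S})\\
&=\sum_\beta I(F_i^\beta;M^\beta\mid F^\beta_{\ell\setminus i},Y_i^\beta).
\end{aligned}$$
The inequality holds because the added variables are independent of $(V_i,V_{\ell\setminus i},Y_{i,S})$.

For the equality, condition on $V_{*,\bar S}$. The messages of the row nodes with atoms outside $S$ become constant, and the tuples $(F^\beta,X^\beta,Y_i^\beta)$ become independent across slices. The conditional law of each tuple depends only on the seeds of its slice. These seeds are independent of $(F^\beta,Y_i^\beta)$, so conditioning on them is equivalent to including them in $M^\beta$.

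Summing the conclusion of Proposition 2 over the slices gives
$$\frac1{q^3}\sum_{(\ell,i)}\Delta_{\ell,i}(S)\le\frac{3R}{q^2}\quad\text{for every test set }S.\tag{3}$$

**Applying Proposition 3:** Let $\nu=Nt/4$. We may assume $R\le q^2\nu$, since otherwise the bound already holds. Fix a flag $(\ell,i)$, and take $V=V_i$, $Z=(X,V_{\ell\setminus i})$ and $Y_S=Y_{i,S}$. Then $I(V;Z)$ and all the summary sizes are at most $q^5\nu=B\nu$. Also, $\Delta(S)=\Delta_{\ell,i}(S)$.

It remains to check (2) for an atom $a$ whose word has $w(u)>0$. Let $\sigma$ be the slope of $\ell$. The variables $Z$ and $V_{i,\Gamma(a)}$, together with the segments of $V_{i,a}$ with subscript other than $\sigma$, determine everything observed by the clients $(\ell,i,a,c)$, $c\in\mathcal C$. By Fano's inequality, each demanded segment has conditional entropy at most $1+tn_u/4\le tn_u/2$ given these variables. Therefore
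$$I(V_{i,a};Z\mid V_{i,\Gamma(a)})\ge|\mathcal C|\,tn_u/2\ge w(u)\nu.$$

Proposition 3 thus applies at every flag. Averaging over the flags and using (3), we get $\nu/20\le9R/q^2$. Hence $R\ge q^2\nu/180=4^eNt/720$. ∎

## IV. Relation to Linear Schemes and the Umbrella Converse

We record two situations in which extra rounds give nothing. Both use standard arguments; the second combines the induction of [1] with the treatment of interactive transcripts in [4]. As in [1], let $a_P^Q$ be the number of bits demanded exactly by the nodes in $P$ and stored exactly by the nodes in $Q$.

**Proposition 4.** *Consider any data exchange problem and any $r\ge1$.*

1. *An $r$-round scheme whose encoders are linear over a finite field can be simulated in one round with the same load.*
2. *The umbrella converse holds for zero-error $r$-round schemes. With the sum taken over disjoint non-empty $P,Q\subset[K]$,*
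$$L_r^*(t)\ge t\sum_{P,Q}\frac{|P|}{|P|+|Q|-1}\,a_P^Q.$$

*Proof:* 1) Each transmission is a linear function of the sender's storage plus a linear function of earlier transmissions. Send only the first summand. Every node can then reconstruct the original transcript recursively.

2) It suffices to take $t=1$. For $S\subset[K]$, let $h(S)$ be the entropy of the transcript given all bits stored or demanded outside $S$. Expand $h(S)$ by the chain rule over the transmissions, in order of rounds. The terms of nodes outside $S$ vanish. Conditioning also on $C_k$, for $k\in S$, removes the terms of node $k$ and increases no other term. Since node $k$ decodes $D_k$, summing over $k$ gives
$$(|S|-1)h(S)\ge\sum_{k\in S}\Big(h(S\setminus k)+\sum_{P\ni k,\ P\cup Q\subset S}a_P^Q\Big).$$
Induction on $|S|$, starting from $h(\{k\})\ge0$, yields $h(S)\ge\sum_{P\cup Q\subset S}\frac{|P|}{|P|+|Q|-1}a_P^Q$. Now take $S=[K]$. ∎

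In particular, a zero-error one-round scheme that meets the umbrella converse remains optimal when interaction is allowed.

The authors of [1] ask how far their converse can be tightened. Corollary 1 gives a limit for general problems. Any lower bound that is also valid for two rounds, or for a central server, misses the one-round optimum by an unbounded factor on some unicast problems. This includes the exact index coding optimum.

## V. Conclusion

We have shown that a second round can reduce the load of data exchange by an unbounded factor, even though the data are independent and both storage and demands are uncoded. The gap persists for long packets and for constant error probability.

The instances are very large, and we have not tried to optimize the exponent $1/50$. We do not know whether the gain can be polynomial in $K$. We also do not know whether each further round can give another unbounded gain, or whether a server can beat unlimited interaction by an unbounded factor for long packets and vanishing error.

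## Appendix A: Proof of Proposition 1

**The case $m=1$:** Fix a small $\epsilon>0$, and let $h$ be a large multiple of $4$. Put
$$k_{(j,T)}=\lfloor(1-\epsilon)hI(U_j;U_T)\rfloor,\qquad k=\lceil(1+\epsilon)h\kappa\rceil.$$
Message $x_b$ has $k_b$ bits. Let $\mathbf x_j$ collect the messages whose letters have index $j$.

For $A\subset[4]$, let $\mathcal T_A$ be the set of $A$-tuples of binary sequences of length $h$ whose joint type is the law of $U_A$. Then $|\mathcal T_A|=2^{hH(U_A)-O(\log h)}$.

For each $\zeta\in\{0,1\}^k$, each $j$ and each value of $\mathbf x_j$, choose $\pi_j(\zeta,\mathbf x_j)\in\mathcal T_{\{j\}}$ independently and uniformly. Call $\zeta$ *good* for $x$ if both of the following hold.

1. The four sequences $\pi_j(\zeta,\mathbf x_j)$ form an element of $\mathcal T_{[4]}$.
2. For each letter $(j,T)$, no change of the single message $x_{(j,T)}$ leaves the sequences indexed by $T\cup j$ in $\mathcal T_{T\cup j}$.

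The first condition has probability $2^{-h\kappa+O(\log h)}$. Given the first, the second fails with probability at most
$$\sum_{(j,T)}\big(2^{k_{(j,T)}}-1\big)\,2^{-hI(U_j;U_T)+O(\log h)}=o(1).$$
Here the terms with $I(U_j;U_T)=0$ vanish.

The trials for different $\zeta$ are independent, and there are $2^{O(h)}$ values of $x$. The probability that some $x$ has no good $\zeta$ is therefore at most $2^{O(h)}\exp(-2^{\epsilon h\kappa-O(\log h)})$, which tends to zero. Fix a choice in which every $x$ has a good $\zeta$, and let the encoder send one. Receiver $(j,T)$ decodes by finding the unique value of its message for which the sequences indexed by $T\cup j$ lie in $\mathcal T_{T\cup j}$.

**General $m$:** Choose $\epsilon$ small and $h$ large, so that $k_b\ge\max\{4,\,2^{-1/m}p(b)k\}$ whenever $p(b)>0$. Note that $k_b\le k$. Put $n=k^m$ and $n_{b_1\cdots b_m}=k_{b_1}\cdots k_{b_m}$. These numbers satisfy the required inequalities.

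We compose codes recursively, as in [8]. The messages with first letter $b$ form $k_b$ copies of $\mathcal I_{m-1}$. Encode them into $k_bk^{m-1}$ bits. The resulting strings, over all $b$, form $k^{m-1}$ copies of $\mathcal I_1$. Encode these into $k^m$ bits.

A receiver with first letter $b$ can compute all the intermediate strings known to receiver $b$ of $\mathcal I_1$. It thus recovers the string for $b$ and continues recursively. ∎

## Appendix B: Proof of Proposition 2

For a family $(G_k)$, define the total correlation
$$\mathrm{TC}((G_k)\mid\Xi)=\sum_kH(G_k\mid\Xi)-H((G_k)\mid\Xi)\ge0.$$
It does not increase when the $G_k$ are passed through independent channels. It also satisfies
$$\mathrm{TC}((G_k)\mid\Xi)-\mathrm{TC}((G_k)\mid\Xi,F_i)=\sum_kI(F_i;G_k\mid\Xi)-I(F_i;(G_k)\mid\Xi).\tag{4}$$

**Choosing the summaries:** Fix $i$. For $k\ni i$, let $E_k=(M_k,F_{k\setminus i})$, and put $E=(E_k)_{k\ni i}$. The sets $k\setminus i$ are disjoint, so the $E_k$ are conditionally independent given $F_i$. Also, $I(F_i;E_k)\le R_k$.

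Let $E^{(1)},E^{(2)},\dots$ be fresh, conditionally independent copies of $E$ given $F_i$. Put $Y^{(h)}=(E^{(1)},\dots,E^{(h)})$. Order the sets $k\ni i$ arbitrarily. Replacing $E_{<k}$ by $E^{(h+1)}_{<k}$ does not change the law of $(E_k,E_{<k},Y^{(h)})$. Hence
$$\mathrm{TC}(E\mid Y^{(h)})=\sum_{k\ni i}I(E_k;E_{<k}\mid Y^{(h)})\le\sum_{k\ni i}I(E_k;E^{(h+1)}\mid Y^{(h)}).$$
Summed over $0\le h<q^3$, the right side equals $\sum_{k\ni i}I(E_k;Y^{(q^3)})$. By data processing, this is at most $\sum_{k\ni i}R_k$.

We can therefore choose $Y_i=Y^{(h)}$, for some $h<q^3$, with
$$\tau_i:=\mathrm{TC}(E\mid Y_i)\le q^{-3}\sum_{k\ni i}R_k.$$
This summary has size at most $q^3R$. Since $|k|\le q$, we have $\sum_i\tau_i\le R/q^2$. Put $Y=(Y_i)_i$, and note that the $F_i$ remain independent given $Y$.

**The messages are nearly independent:** We show that, for every set $A$ of points,
$$\mathrm{TC}(M\mid F_A,Y)\le R/q^2.\tag{5}$$
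The left side is zero when $A$ is the whole plane. It suffices to show that adding a point $i\notin A$ to $A$ lowers it by at most $\tau_i$.

Let $\Xi=(F_A,Y)$. For $k\not\ni i$, we have $I(F_i;M_k\mid\Xi)=0$. By (4), the decrease is thus at most
$$\sum_{k\ni i}I(F_i;M_k\mid\Xi)-I\big(F_i;(M_k)_{k\ni i}\mid\Xi\big)\le\mathrm{TC}\big((M_k)_{k\ni i}\mid\Xi\big).$$

For $k\ni i$, put $\Xi_k=(F_{A\cap k},Y_{k\setminus i})$. Apart from $Y_i$ and the $\Xi_k$, the components of $\Xi$ belong to the other points vertically aligned with $i$. They are independent of $(Y_i,(M_k,\Xi_k)_{k\ni i})$ and can be dropped. Consequently,
$$\mathrm{TC}\big((M_k)_{k\ni i}\mid\Xi\big)\le\mathrm{TC}\big((M_k,\Xi_k)_{k\ni i}\mid Y_i\big)\le\tau_i.$$
The first inequality follows from the chain rule, since conditioning reduces entropy. The second holds because the pairs $(M_k,\Xi_k)$ are obtained from the $E_k$ through independent channels. This proves (5).

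**Summing over flags:** Fix a flag, and now let $\Xi=(F_{\ell\setminus i},Y)$. The summaries other than $Y_i$ are independent of $F_i$ given $(F_{\ell\setminus i},Y_i)$. Together with (4) and (5), this gives
$$I(F_i;M\mid F_{\ell\setminus i},Y_i)\le I(F_i;M\mid\Xi)\le\sum_{k\ni i}I(F_i;M_k\mid\Xi)+R/q^2.$$
We sum the right side over all flags, in three parts.

- The term $k=\ell$ is at most $R_\ell$. These terms sum to at most $qR$.
- Every other $k\ni i$ meets $\ell$ only in $i$, so its term equals $I(F_i;M_k\mid Y)$. By conditional independence, $\sum_{i\in k}I(F_i;M_k\mid Y)\le I(F_k;M_k\mid Y)\le R_k$. Each point lies on $q$ lines, so these terms also sum to at most $qR$.
- The last term sums to $qR$.

The total is at most $3qR$. Dividing by $q^3$ completes the proof. ∎

## Appendix C: Proof of Proposition 3

We measure information in units of $\nu$. The plan is to show that, at most positions of the words, a summary of bounded size nearly reproduces the three vanishing informations in (1). We then show that this is incompatible with (2) unless the quantities $\Delta$ are large.

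For a word $u$ of length at most $m$, let $\Omega(u)$ be the set of atoms whose words begin with $u$. For $|u|<m$, let $\Omega_j(u)$ consist of those whose next letter has index $j$, and let $\Omega_T(u)=\bigcup_{j\in T}\Omega_j(u)$. Write $\varnothing$ for the empty word. Define $\Gamma(\varnothing)$ to be empty and, for $b=(j,T)$,
$$\Gamma(ub)=\big(\Gamma(u)\cup\Omega_{T\cup j}(u)\big)\setminus\Omega(ub).$$
The sets $\Gamma(u)$ and $\Omega(u)$ are disjoint, and their union can only shrink as $u$ is extended. An atom $a$ with word $u$ has $\Gamma(a)=(\Gamma(u)\cup\Omega(u))\setminus a$.

Let $\alpha(j,T)$ be the probability that, in a uniformly random ordering of $[4]$, the predecessors of $j$ are exactly $T$. Then $\alpha(b)\ge1/12$ and $\sum_b\alpha(b)=4$. The chain rule gives $\sum_b\alpha(b)p(b)=1$. Extend $\alpha$ multiplicatively to words, so that
$$\sum_{|u|=d}\alpha(u)=4^d,\qquad\sum_{|u|=d}\alpha(u)w(u)=1.\tag{6}$$

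**Claim 1.** *For $A\subset\Omega$ and arbitrary random variables $Z',Z''$, put*
$$G(u)=I(V_{A\cap\Omega(u)};Z'\mid V_{A\cap\Gamma(u)},Z''),$$
$$y_u(j,T)=I(V_{A\cap\Omega_j(u)};Z'\mid V_{A\cap\Gamma(u)},V_{A\cap\Omega_T(u)},Z'').$$
*Then $G(u)=\sum_b\alpha(b)y_u(b)$ and $G(ub)\le y_u(b)$. Hence $\sum_{|v|=d}\alpha(v)G(uv)\le G(u)$ whenever $|u|+d\le m$.*

*Proof:* The equality is the chain rule over the four sets $\Omega_j(u)$, averaged over all orderings. For $b=(j,T)$, the quantity $G(ub)$ is obtained from $y_u(b)$ by moving part of the first argument into the conditioning. This cannot increase it. The last statement follows by iteration. ∎

**Claim 2.** *For arbitrary random variables $A_1,\dots,A_4,E,\Theta$,*
$$I(E;A_1)\le\Phi+2I(E;A_1\mid A_2,\Theta)+3I(E;A_2,A_3,A_4\mid A_1,\Theta),$$
*where*
$$\Phi=I(A_1;\Theta)+I(A_1;A_2\mid A_3,\Theta)+I(A_1;A_2\mid A_4,\Theta)+I(A_3;A_4\mid\Theta).$$

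*Proof:* Write $I'$ for information conditioned on $\Theta$. Put $\epsilon=I'(E;A_1|A_2)$ and $\delta=I'(E;A_2,A_3,A_4|A_1)$. For $j=3,4$,
$$I'(E;A_1)\le\epsilon+I'(E;A_2)\le\epsilon+I'(E;A_j)+I'(A_1;A_2|A_j)+\delta.$$
Also,
$$I'(E;A_3)+I'(E;A_4)\le I'(E;A_3,A_4)+I'(A_3;A_4)\le I'(E;A_1)+\delta+I'(A_3;A_4).$$
Add these three inequalities, and use $I(E;A_1)\le I(A_1;\Theta)+I'(E;A_1)$. ∎

**An inequality at each word:** Fix $d,\gamma,s$ and a word $u$ of length $d-1$. Write $S=S_{\gamma,s}$ and $Q=Q_{d,\gamma}$. Define the sets
$$J=\Gamma(u)\cup\Omega_1(u)\cup\Omega_2(u),\qquad O=J\setminus Q,\qquad P=S\cap\Omega_1(u).$$
Note that $P\subset O$ and $S\cap\Omega_2(u)\subset Q$. Let $\Omega^\gamma$ be the set of atoms with second coordinate $\gamma$. It contains both $S$ and $Q$.

We apply Claim 2 to
$$A_j=V_{S\cap\Omega_j(u)},\qquad\Theta=(Y_S,V_{S\cap\Gamma(u)}),\qquad E=(Z,Y_Q,V_{O\setminus P}),$$
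and denote the resulting $\Phi$ by $\Phi(u)$. The estimates will involve
$$\begin{aligned}
G_1(u)&=I(V_{S\cap\Omega(u)};Z\mid V_{S\cap\Gamma(u)},V_{\bar S},Y_S),\\
G_2(u)&=I(V_{\Omega(u)\setminus Q};V_Q\mid V_{\Gamma(u)\setminus Q},Z,Y_Q),
\end{aligned}$$
and the three error terms
$$\delta_1=I(V_{S\setminus O};Z,Y_Q\mid V_O),\quad\delta_2=I(V_{S\setminus J};Y_Q\mid V_J),\quad\delta_3=I(V_{\Omega^\gamma\setminus J};Z\mid V_J).$$

*(a) $I(E;A_1)\ge p_0w(u)-G_2(u)$.*

Use Claim 1 with $A=S$, $Z'=Z$ and $Z''=V_{J\setminus S}$. Let $b=(1,\{2\})$, so that $J=\Gamma(ub)\cup\Omega(ub)$.

If $u'$ has length $m$ and begins with $ub$, then $S\cap\Omega(u')$ is a single atom $a$. The conditioning set in $G(u')$ contains $\Gamma(a)$ and omits $a$. By (2) and the independence of the $V_a$, we get $G(u')\ge w(u')$. Claim 1 and (6) now give
$$I(A_1;Z\mid V_{J\setminus P})=y_u(b)\ge G(ub)\ge p_0w(u).$$

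The pair $(E,V_Q)$ determines $(Z,V_{J\setminus P})$, so $I(A_1;E,V_Q)\ge p_0w(u)$. The set $O$ is the union of $\Gamma(u)\setminus Q$ and a subset of $\Omega(u)\setminus Q$ containing $P$. Hence $I(A_1;V_Q\mid E)\le G_2(u)$ by the chain rule. This proves (a).

*(b) $I(E;A_2,A_3,A_4\mid A_1,\Theta)\le\delta_1$.*

We have $S\cap O\subset P\cup(S\cap\Gamma(u))$, so $(A_1,\Theta)$ determines $V_{S\cap O}$. The left side is therefore at most
$$I(E;V_S,Y_S\mid V_{S\cap O})=I(E;V_{S\setminus O}\mid V_{S\cap O})=\delta_1.$$
The first equality holds because $Y_S$ is a summary of $V_S$. The second holds because $V_{O\setminus S}$ is independent of $V_S$.

*(c) $I(E;A_1\mid A_2,\Theta)\le G_1(u)+\delta_2+\delta_3$.*

Since $V_{J\setminus S}$ is independent of $(V_S,Y_S)$, the left side is at most
$$I(Z;A_1\mid V_{J\setminus P},Y_S)+I(Y_Q;A_1\mid Z,V_{J\setminus P},Y_S).$$
In the first term, conditioning on the rest of $V_{\bar S}$ can only increase the information, by independence. The result is at most $G_1(u)$ by the chain rule.

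Since $Y_S$ is a summary of $V_S$, the second term is at most
$$I(Y_Q;V_S,Z\mid V_{J\setminus P})=\delta_2+I(Y_Q;Z\mid V_{J\cup S}).$$
Here we used that $A_1$ is independent of $(Y_Q,V_{J\setminus P})$, because $P$ is disjoint from $Q$. Finally,
$$I(Y_Q;Z\mid V_{J\cup S})\le I(V_Q;Z\mid V_{J\cup S})\le\delta_3,$$
since $S\cup Q\subset\Omega^\gamma$. This proves (c).

Substituting (a), (b) and (c) in Claim 2 bounds $p_0w(u)$ by $\Phi(u)$ plus non-negative terms. As $p_0\le1$, we may replace $\Phi(u)$ by $\min\{w(u),\Phi(u)\}$, which is at most their geometric mean. Thus
$$p_0w(u)\le\sqrt{w(u)\Phi(u)}+2G_1(u)+G_2(u)+3\delta_1+2\delta_2+2\delta_3.\tag{7}$$

**Bounding $\Phi$ on average:** Fix $S=S_{\gamma,s}$. Let $G$ and $y_u$ now be the quantities of Claim 1 with $A=S$, $Z'=Y_S$ and $Z''$ constant. Then $G(\varnothing)\le B$. By the independence of the $V_a$,
$$\begin{aligned}
\Phi(u)={}&y_u(1,\emptyset)+\big[y_u(1,\{2,3\})-y_u(1,\{3\})\big]\\
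&+\big[y_u(1,\{2,4\})-y_u(1,\{4\})\big]+\big[y_u(3,\{4\})-y_u(3,\emptyset)\big].
\end{aligned}$$
By (1), this linear expression vanishes when $y_u$ is replaced by any multiple of $p$. Its seven letters are distinct, so
$$\Phi(u)\le12\sum_b\alpha(b)\,\big|y_u(b)-G(u)p(b)\big|.$$

Define
$$\eta(u)=1-\sum_b\alpha(b)\sqrt{p(b)y_u(b)/G(u)}\ \in[0,1],$$
with $\eta(u)=0$ if $G(u)=0$. Then
$$\sum_b\alpha(b)\Big(\sqrt{y_u(b)}-\sqrt{G(u)p(b)}\Big)^2=2G(u)\eta(u),$$
and the same sum with a plus sign is at most $4G(u)$. The Cauchy–Schwarz inequality gives
$$\Phi(u)\le36\,G(u)\sqrt{\eta(u)}.$$

Put $\mu(u)=\alpha(u)\sqrt{w(u)G(u)}$. Since $G(ub)\le y_u(b)$,
$$\sum_b\mu(ub)\le\mu(u)(1-\eta(u)).$$
Telescoping from $\mu(\varnothing)\le\sqrt B$, we obtain
$$\sum_{|u|<m}\mu(u)\le m\sqrt B,\qquad\sum_{|u|<m}\mu(u)\eta(u)\le\sqrt B.$$
By Hölder's inequality and the choice of $m$,
$$\frac1m\sum_{|u|<m}\alpha(u)\sqrt{w(u)\Phi(u)}\le\frac6m\sum_{|u|<m}\mu(u)\eta(u)^{1/4}\le\frac{6\sqrt B}{m^{1/4}}=\frac1{100}.\tag{8}$$

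**Combining the bounds:** Claim 1 applies to $G_1$ with $A=S$, and to $G_2$ with $A=\bar Q$. For fixed $d,\gamma,s$, it gives
$$\sum_{|u|=d-1}\alpha(u)G_1(u)\le\Delta(S),$$
$$\sum_{|u|=d-1}\alpha(u)G_2(u)\le I(V_{\bar Q};V_Q\mid Z,Y_Q)\le I(V_{\bar Q},Z;V_Q\mid Y_Q)=\Delta(Q).$$

Next fix $u$. The set $J$ does not depend on $(\gamma,s)$, and the sets $Q$ and $O$ do not depend on $s$. The sets $S_{\gamma,s}$ are pairwise disjoint, as are the sets $\Omega^\gamma$. By the independence of the $V_a$,
$$\sum_s\delta_1\le I(V;Z,Y_Q)\le2B,\qquad\sum_s\delta_2\le I(V;Y_Q)\le B,\qquad\sum_\gamma\delta_3\le I(V;Z)\le B.$$
The average of $3\delta_1+2\delta_2+2\delta_3$ over $(\gamma,s)$ is therefore at most $10B/g$.

Multiply (7) by $\alpha(u)$, sum over the words of length $d-1$, and average over $d,\gamma,s$. Using (6) and (8), we get
$$p_0\le\frac1{100}+\mathbb E\big[2\Delta(S_{\gamma,s})+\Delta(Q_{d,\gamma})\big]+\frac{10\cdot4^mB}{g}.$$
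The last term equals $1/100$, and $p_0>0.075$. Hence the expectation exceeds $1/20$. ∎
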